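# The Accuracy–Stability Frontier of Stochastic Kriging: Sharp Bounds and Implications for Budget Allocation

Claude

*Autonomous unpublished manuscript*

Simulation noise lifts the spectrum of the matrix that stochastic kriging (SK) inverts, so it is often regarded as a source of numerical stability. We ask how much the noise is worth when the design points can also be chosen. To this end, we minimize the maximum predictive variance over all designs and budget allocations whose condition number is at most $\kappa$. For a broad class of finitely smooth kernels, including isotropic and product Matérn kernels, we determine the order of the minimum. It equals the order of the best accuracy attainable with a budget of $\kappa$ replications, and it is attained by designs that need no noise for their stability. The construction rests on an unbalanced version of the Kadison–Singer theorem. For the exponential kernel on an interval, we obtain the exact asymptotic constant. Equalized noise variances give no gain at all. The best allocation lowers the condition number by the factor $8/9$, and does so by alternating between deeply and shallowly simulated points.

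CCS Concepts: • **Computing methodologies** → **Uncertainty quantification**.

Additional Key Words and Phrases: Simulation Theory, Metamodeling, Design of Experiments, Condition Number

## 1 Introduction

Stochastic kriging (SK) [2] predicts the mean response of a simulation from sample averages at finitely many design points. Chen et al. [6] constructed a uniform error bound for SK whose width is governed by the maximum predictive variance. In their analysis, the noise variances of the sample averages have two jobs. They must be small for accuracy, and they are kept from becoming too small so that the covariance matrix remains well conditioned [6, Section 5.2].

An experimenter can also improve the conditioning by moving or deleting design points. This raises a question that, to our knowledge, has not been posed: *over all designs and allocations, what is the best accuracy compatible with a given condition number, and how much of it is owed to the noise?*

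For noiseless interpolation, Schaback's uncertainty relation [16] shows that a small predictive variance at a point forces a small eigenvalue once that point is added. For isotropic Matérn kernels, the variance and the smallest eigenvalue are both understood on quasi-uniform designs [19, Chapters 11 and 12]. Terenin et al. [17] obtain stability from minimum separation. For SK, Wang and Haaland [18] bound statistical and numerical errors through space-filling properties, and Ding and Zhang [7] document the stabilizing effect of noise numerically. These works do not optimize over designs and allocations jointly.

A second literature selects points by spectral methods. The solution of the Kadison–Singer problem [12] and related sparsification theorems yield small, accurate designs for general kernels [8, 13, 14], without a lower bound on the smallest eigenvalue of the kernel matrix. Restricted invertibility [4] gives such a lower bound, without accuracy. Our question requires both properties of the same design.

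We obtain three results.

1. Under one regularity condition on the kernel, we determine the order of the frontier and show that noiseless designs attain it (Theorems 1 and 2). For finitely smooth stationary kernels with spectral density $S$, the order is $\int\min\{S(\omega),1/\kappa\}\,d\omega$.
2. For the Gaussian kernel, the frontier is $\kappa^{-1+o(1)}$ in every dimension, with or without noise (Corollary 2).
3. For the exponential kernel on an interval, noise reduces the smallest attainable condition number by a factor of exactly $8/9$ asymptotically (Theorem 3).

Section 2 fixes the setting. Section 3 proves the general results, and Section 4 applies them to stationary kernels. Section 5 discusses design implications and derives the exact constant. Section 6 concludes. The two longer proofs are in the appendices.

## 2 Background

### 2.1 Review of Stochastic Kriging

Let the mean response $f$ be a centered Gaussian process on a compact set $\mathcal X\subset\mathbb R^d$, with a continuous kernel $K$ normalized by $K(x,x)=1$. An *experiment* consists of distinct points $x_1,\dots,x_k$ and noise variances $v_i=\mathsf V(x_i)/n_i$, where $\mathsf V$ is the known output variance and $n_i$ is the number of replications at $x_i$. Put

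$$\Sigma=K(\mathbf X,\mathbf X)+\operatorname{diag}(v_1,\dots,v_k),\qquad \sigma^2(x)=1-K(x,\mathbf X)^\top\Sigma^{-1}K(x,\mathbf X).$$

We allow arbitrary $v_i\ge0$, with $v_i=0$ representing the limit of many replications. When $\mathsf V$ is bounded above and away from zero, the total precision $\sum_i1/v_i$ is the simulation budget up to constants.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and let $K_x=K(x,\cdot)$. The predictive variance is nondecreasing in each $v_i$. When all $v_i>0$,

$$\sigma^2(x)=\Big\langle K_x,\Big(I+\sum_iv_i^{-1}K_{x_i}K_{x_i}^*\Big)^{-1}K_x\Big\rangle=\sup_{g\ne0}\frac{g(x)^2}{\|g\|_{\mathcal H}^2+\sum_ig(x_i)^2/v_i}.\tag{1}$$

A zero $v_i$ imposes the constraint $g(x_i)=0$ in the supremum.

### 2.2 Notation

Write $\operatorname{cond}(\Sigma)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. For $\kappa\ge1$, the *frontier* is

$$E(\kappa)=\inf\{\|\sigma^2\|_\infty:\operatorname{cond}(\Sigma)\le\kappa\},$$

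where $k$, the points and the $v_i$ are all free. Define $E_=(\kappa)$ by also requiring the $v_i$ to be equal, and $E_0(\kappa)$ by requiring them to vanish. Thus $E\le E_=\le E_0$. Let $G(B)$ be the infimum of $\|\sigma^2\|_\infty$ subject only to $\sum_i1/v_i\le B$.

For a probability measure $\mathbb P$ on $\mathcal X$, set

$$T=\int K_xK_x^*\,d\mathbb P(x),\qquad u_B(x)=\langle K_x,(I+BT)^{-1}K_x\rangle,\qquad \Psi(B)=\sup_xu_B(x).$$

Then $u_B$ is the predictive variance when precision $B$ is spread according to $\mathbb P$, and $Bu_B$ is the ridge leverage function of [3]. We have $u_B\ge1/(1+B)$ and $\Psi(B)/R\le\Psi(RB)\le\Psi(B)$ for $R\ge1$.

Let $N(\delta)$ be the least dimension of a subspace $\mathcal U\subset\mathcal H$ with $\sup_x\operatorname{dist}(K_x,\mathcal U)^2\le\delta$. Constants implied by $\lesssim$ and $\asymp$ may depend on $K$, $\mathcal X$ and $\mathbb P$. The symbol $\preceq$ denotes the semidefinite order.

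## 3 Accuracy–Stability Frontier for Stochastic Kriging

The argument has two steps. We first show that a bound on the condition number limits the number of directions that an experiment can resolve, just as a budget does. We then construct a design that resolves this many directions and is stable without noise.

Cover $\mathcal X$ by $M$ sets on each of which $K(x,y)\ge1/2$. One of them contains at least $k/M$ design points, so $\lambda_{\max}(\Sigma)\ge k/(2M)$. Hence

$$W:=\min\Big\{\frac{k}{\lambda_{\min}(\Sigma)},\ \sum_i\frac1{v_i}\Big\}\le2M\operatorname{cond}(\Sigma).\tag{2}$$

**Proposition 1.** *For every experiment with $\Sigma$ invertible, every $\delta\ge0$ and every $B>0$,*

$$N(2\|\sigma^2\|_\infty)\le N(\delta)+2\delta W,\tag{3}$$

$$N(2\Psi(B))\le2B\Psi(B),\qquad N(\delta)\ge B\big(\inf_xu_B(x)-\delta\big).\tag{4}$$

*Proof.* The operator $F=\sum_{i,j}(\Sigma^{-1})_{ij}K_{x_i}K_{x_j}^*$ satisfies $0\preceq F\preceq I$ and $\sigma^2(x)=\langle K_x,(I-F)K_x\rangle$. Let $\mathcal U'$ be spanned by its eigenvectors with eigenvalues above $1/2$. Then $\operatorname{dist}(K_x,\mathcal U')^2\le2\sigma^2(x)$, so $N(2\|\sigma^2\|_\infty)\le\dim\mathcal U'$.

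We may assume $N(\delta)<\infty$. Let $\mathcal U$ attain $N(\delta)$, and let $\Pi$ project onto $\mathcal U^\perp$. Since $\Sigma^{-1}$ is dominated by a diagonal matrix of trace $W$, we have $\operatorname{tr}(\Pi F\Pi)\le\delta W$. The subspace $\mathcal U'\cap\mathcal U^\perp$ has dimension at least $\dim\mathcal U'-N(\delta)$, and the quadratic form of $F$ is at least $1/2$ on its unit sphere. This proves (3).

Next, $F_B=BT(I+BT)^{-1}$ has trace $B\int u_B\,d\mathbb P$, and $u_B(x)=\langle K_x,(I-F_B)K_x\rangle$. At most $2B\Psi(B)$ of its eigenvalues exceed $1/2$, which gives the first part of (4). The second follows from $\operatorname{tr}F_B\le N(\delta)+B\operatorname{tr}(\Pi T\Pi)\le N(\delta)+B\delta$. □

The next result is the main construction. It holds for every kernel and every $\mathbb P$.

**Theorem 1.** *There are universal constants $c_0\in(0,1/2)$ and $C$ with the following property. Let $B,B'\ge1$, put $D=B'\inf_xu_{B'}(x)$, and suppose that $B\Psi(B)\le c_0D$. Then there is a design with $k\le CD$ points such that*

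$$\lambda_{\min}\big(K(\mathbf X,\mathbf X)\big)\ge\tfrac1{32}\inf_xu_{B'}(x),$$

*and $\sigma^2(x)\le Cu_B(x)$ for all $x\in\mathcal X$ whenever $\max_iv_i\le\Psi(B)$.*

The proof is in Appendix A. To apply the theorem, we assume that $u_B$ is roughly constant in $x$ and decays polynomially more slowly than $1/B$.

**Assumption 1.** *For some $\mathbb P$, $C_0\ge1$ and $\gamma\in(0,1)$, we have $\inf_xu_{RB}(x)\ge C_0^{-1}R^{-\gamma}\Psi(B)$ for all $R,B\ge1$.*

**Theorem 2.** *Under Assumption 1,*

$$E(\kappa)\asymp E_0(\kappa)\asymp G(\kappa)\asymp\Psi(\kappa),\qquad\kappa\ge1.$$

*Moreover, for each $B\ge1$ there is a single design with $k\lesssim B\Psi(B)$ points such that, for all choices of $v_i\in[0,\Psi(B)]$,*

$$\|\sigma^2\|_\infty\lesssim\Psi(B)\lesssim\lambda_{\min}(\Sigma),\qquad\operatorname{cond}(\Sigma)\lesssim B.\tag{5}$$

*Proof.* Suppose that $\operatorname{cond}(\Sigma)\le\kappa$ or $\sum_i1/v_i\le\kappa$, and put $\epsilon=\|\sigma^2\|_\infty$. By (2), $W\le B:=2M\kappa$. Use (3) with $\delta=2\Psi(B)$, together with both parts of (4). For every $R\ge1$,

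$$RB\big(C_0^{-1}R^{-\gamma}\Psi(B)-2\epsilon\big)\le N(2\epsilon)\le6B\Psi(B).$$

Choosing $R^{1-\gamma}=12C_0$ gives $\epsilon\gtrsim\Psi(B)\asymp\Psi(\kappa)$. This proves all the lower bounds.

For the upper bounds, apply Theorem 1 with $B'=RB$ and $R^{1-\gamma}=C_0/c_0$. Its hypothesis holds, and $D\asymp B\Psi(B)$. Since $\lambda_{\max}(\Sigma)\le k+\Psi(B)\lesssim B\Psi(B)$, we obtain (5).

Now let $B$ be a small constant multiple of $\kappa$. Taking $v_i=0$ bounds $E_0(\kappa)$. Taking $v_i=\Psi(B)$ uses total precision $k/\Psi(B)\lesssim B$ and bounds $G(\kappa)$. For bounded $\kappa$, the trivial estimate $\sigma^2\le1$ suffices. □

Some condition on the kernel is needed. Let $\mathcal X$ have $m\ge3$ points, with $K(x,y)=-1/(m-1)$ for $x\ne y$. Without noise, the full design is singular, and a design with $m-1$ points has condition number $m$. A design that omits two points $x,y$ learns nothing about $f(x)-f(y)$. Thus $E_0(\kappa)\ge1/2$ for $\kappa<m$. The full design with $v_i=2/(\kappa-1)$, however, shows that $E(\kappa)\le2/(\kappa-1)$. So no bound on $E_0/E$ holds for all kernels.

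## 4 Analysis of the Frontier for Stationary Kernels

In this section, $\mathcal X=[-1,1]^d$ and $\mathbb P$ is uniform.

### 4.1 Finite Smoothness Case

**Proposition 2.** *Let $K(x,y)=\int e^{i\omega^\top(x-y)}S(\omega)\,d\omega$. Suppose that, for some $C_S>2$,*

$$S(\omega)\le C_SS(\omega')\quad\text{whenever}\quad\frac12\le\frac{1+|\omega_l|}{1+|\omega'_l|}\le2\ \text{ for } l=1,\dots,d.\tag{6}$$

*Then $u_B(x)\asymp\Psi_S(B):=\int\min\{S(\omega),1/B\}\,d\omega$ uniformly in $x\in\mathcal X$ and $B\ge1$, and Assumption 1 holds.*

*Proof.* The ridge regression identity gives

$$u_B(x)=\min_a\Big\{\Big\|K_x-\int a(y)K_y\,d\mathbb P(y)\Big\|^2+B^{-1}\|a\|^2_{L_2(\mathbb P)}\Big\}.$$

By Plancherel's theorem,

$$u_B(x)\asymp\min_g\int\big(|1-\hat g|^2S+|\hat g|^2/B\big)\,d\omega,\tag{7}$$

where $g\in L_2$ is supported in $\mathcal X-x$ and $\hat g(\omega)=\int g(y)e^{i\omega^\top y}dy$. The integrand is at least $\frac12\min\{S,1/B\}$, which proves the lower bound.

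For the upper bound, we use a one-sided dyadic decomposition, as in Rychkov [15]. After reflecting coordinates, $[0,1]^d\subset\mathcal X-x$. Fix an integer $m>\log_2C_S$ and a smooth $\chi$ supported in $(0,1)$ with $\hat\chi(t)=1+O(|t|^m)$. Define

$$\hat\Delta_0=\hat\chi,\qquad\hat\Delta_j(t)=\hat\chi(2^{-j}t)-\hat\chi(2^{1-j}t)\ \ (j\ge1),\qquad\Delta_{\mathbf j}=\bigotimes_l\Delta_{j_l}.$$

Each $\Delta_{\mathbf j}$ is supported in $[0,1]^d$, and $\sum_{\mathbf j}\hat\Delta_{\mathbf j}=1$.

Let $S_{\mathbf j}=S(2^{j_1}-1,\dots,2^{j_d}-1)$, and let $r_l$ be the larger of $2^{j_l}/(1+|\omega_l|)$ and its reciprocal. Then $|\hat\Delta_{\mathbf j}(\omega)|\lesssim\prod_lr_l^{-m}$. Iterating (6) bounds both $S_{\mathbf j}/S(\omega)$ and its reciprocal by $C_S\prod_lr_l^{\log_2C_S}$. Hence

$$\sum_{\mathbf j}|\hat\Delta_{\mathbf j}(\omega)|\max\{S_{\mathbf j}/S(\omega),\,S(\omega)/S_{\mathbf j}\}\lesssim1.$$

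Take $g=\sum_{S_{\mathbf j}>1/B}\Delta_{\mathbf j}$, which is a finite sum because $S$ is integrable. The last display gives $|\hat g|\lesssim\min\{1,BS\}$ and $|1-\hat g|\lesssim\min\{1,1/(BS)\}$. Substituting in (7) proves the upper bound.

Finally, $S(2\omega)\ge S(\omega)/C_S$ implies $C_S\Psi_S(C_SB)\ge2^d\Psi_S(B)$. The nondecreasing function $B\Psi_S(B)$ therefore at least doubles when $B$ is multiplied by $C_S$. Assumption 1 follows with $\gamma=1-1/\log_2C_S$. □

Condition (6) is preserved by sums and tensor products of kernels. Evaluating $\Psi_S$ in the two most common cases gives the following.

**Corollary 1.** *Let $\kappa\ge2$. For the isotropic Matérn kernel, with $S\asymp(1+\|\omega\|)^{-2\nu}$ and $\nu>d/2$,*

$$E(\kappa)\asymp E_0(\kappa)\asymp\kappa^{-1+d/(2\nu)}.$$

*For the product Matérn kernel, with $S\asymp\prod_l(1+|\omega_l|)^{-2\nu}$ and $\nu>1/2$,*

$$E(\kappa)\asymp E_0(\kappa)\asymp\kappa^{-1+1/(2\nu)}(\log\kappa)^{d-1}.$$

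In the isotropic case, the upper bound also follows from classical estimates for quasi-uniform designs [19]. What is new there is that no design and no allocation can improve its order.

### 4.2 Infinite Smoothness Case

Without Assumption 1, a maximal-volume argument in the spirit of [9] still gives a stable design, at the cost of a factor $k$.

**Proposition 3.** *For any kernel and any $\epsilon\in(0,1)$, there is a noiseless design with $k\le2N(\epsilon/4)$, $\|\sigma^2\|_\infty\le\epsilon$ and $\operatorname{cond}(\Sigma)\le k^2/\epsilon$.*

*Proof.* Put $N=N(\epsilon/4)$, and maximize $\epsilon^{-k}\det K(\mathbf X,\mathbf X)$ over designs with $k\le2N+1$. Deleting a point cannot increase the objective, so $(\Sigma^{-1})_{ii}\le1/\epsilon$. Hence $\lambda_{\min}(\Sigma)\ge\epsilon/k$, while $\lambda_{\max}(\Sigma)\le k$.

The vectors $g_i=\sum_j(\Sigma^{-1})_{ij}K_{x_j}$ satisfy $\langle g_i,K_{x_j}\rangle=\delta_{ij}$ and $\|g_i\|^2\le1/\epsilon$. Let $\Pi$ be as in the proof of Proposition 1, with $\delta=\epsilon/4$. The matrix $(\langle g_i,\Pi K_{x_j}\rangle)$ differs from $I_k$ by a matrix of rank at most $N$, so its nuclear norm is at least $k-N$. That norm is also at most $\sqrt{k/\epsilon}\sqrt{k\epsilon/4}=k/2$.

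Thus $k\le2N$, so adding a point is allowed. Adding $x$ multiplies the objective by $\sigma^2(x)/\epsilon$, which is therefore at most one. □

**Corollary 2.** *For the Gaussian kernel $K(x,y)=\exp(-\|x-y\|^2/\theta)$, as $\kappa\to\infty$,*

$$\kappa^{-1-o(1)}\le E(\kappa)\le E_0(\kappa)\lesssim\kappa^{-1}(\log\kappa)^{2d}.$$

*Proof.* Write $K(x,y)=\sum_\alpha g_\alpha(x)g_\alpha(y)$ with $g_\alpha(x)=e^{-\|x\|^2/\theta}(2/\theta)^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}$. Keeping the terms with $|\alpha|<m$ gives $N(C^m/m!)\le\binom{m-1+d}{d}$ for a constant $C$. With Proposition 3, this proves the upper bound.

The coefficient vector of a polynomial of degree at most $m$ has norm at most $C^m$ times the polynomial's $L_2(\mathbb P)$ norm. After enlarging $C$, it follows that $T$ has at least $\binom{m+d}{d}$ eigenvalues above $C^{-m}/m!$. Since $\operatorname{tr}(\Pi T\Pi)\le\delta$, we get $N(C^{-m}/m!)\ge\binom{m+d}{d}$.

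By (3), the inequality $2\|\sigma^2\|_\infty\le C^{-m}/m!$ therefore forces $W\ge m!/(2C^m)$. Take the least $m$ with $m!/(2C^m)>2M\kappa$. Then (2) gives $2E(\kappa)\ge C^{-m}/m!=\kappa^{-1-o(1)}$. □

## 5 Discussion and Extension

### 5.1 Discussion

Theorem 2 says that a cap on the condition number acts like a cap on the budget. Once the design in (5) is chosen, further replications cannot spoil the order of its condition number, so no lower bound on the noise variances is required.

The choice of design matters. For a product kernel on a noiseless tensor grid, the condition numbers of the $d$ factors multiply, and $1-\sigma^2=\prod_l(1-\sigma_l^2)$. Some factor has condition number at most $\kappa^{1/d}$, so the grid is no more accurate than the univariate frontier at $\kappa^{1/d}$. For the product Matérn and Gaussian kernels, this divides the optimal exponent by $d$. In that setting, noise compensates for a defect of the grid.

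### 5.2 Exact Value of Noise for the Exponential Kernel

Theorem 2 leaves room for noise to improve the constant. We determine this improvement for $K(x,y)=e^{-|x-y|/2}$ on $\mathcal X=[0,L]$. Other lengthscales follow by rescaling. Let $\mu_1$ be the largest eigenvalue of the integral operator of $K$ on $L_2([0,L],dx)$.

**Theorem 3.** *As $\kappa\to\infty$,*

$$E(\kappa)\sim\sqrt{\frac{2\mu_1}{9\kappa}},\qquad E_=(\kappa)\sim E_0(\kappa)\sim\sqrt{\frac{\mu_1}{4\kappa}}.$$

*The first value is attained asymptotically by an equispaced design with spacing $h$ whose noise variances alternate between $0$ and $h/2$.*

The rule $n_i\propto\mathsf V(x_i)$ in [6, Equation (16)] equalizes the $v_i$, so it gains nothing over interpolation. At a given accuracy, the alternating allocation has $8/9$ of that condition number, and no experiment does better asymptotically.

The lower bounds rest on the following inequality, which is proved in Appendix B.

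**Proposition 4.** *Let $0<x_1<\dots<x_n<H$, $v_i>0$ and $\Lambda>0$. Suppose that*

$$\|g\|_\infty^2\le\int_0^H(g')^2+\sum_ig(x_i)^2/v_i\quad\text{for all }g\in H^1_0(0,H),\tag{8}$$

*and that, whenever $A_0=A_n=0$,*

$$\sum_{j=1}^{n-1}(x_{j+1}-x_j)A_j^2+\sum_{i=1}^n(v_i-\Lambda)(A_i-A_{i-1})^2\ge0.\tag{9}$$

*Then $H\le44+9n/(2\Lambda)$. If all $v_i$ are equal, then $H\le44+4n/\Lambda$.*

*Proof of Theorem 3.* We may use (1) with the space on $\mathbb R$, whose norm is $\|g\|_{\mathcal H}^2=\int((g')^2+g^2/4)$.

*Upper bounds.* Take $x_i=ih$ for $0\le i\le2m$, where $h=L/(2m)$. In both constructions below, $\lambda_{\max}(\Sigma)\sim\mu_1/h$.

Without noise, (1) gives $\sigma^2\le h/4$. The minimum of the Toeplitz symbol gives $\lambda_{\min}(\Sigma)\ge\tanh(h/4)$. Thus $\operatorname{cond}(\Sigma)\le(4+o(1))\mu_1/h^2$.

Now let $v_i=0$ for even $i$ and $v_i=h/2$ for odd $i$. Drop the term $g^2/4$ in (1). At distance $y\le h$ from an even point, this yields

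$$\sigma^2\le\Big(\frac1y+\frac1{h-y+h/3}\Big)^{-1}\le\frac h3.$$

Given $f$ at the odd points, its values at the even points are independent with variances at least $\tanh(h/2)$. Therefore

$$a^\top\Sigma a\ge\tanh(h/2)\sum_{i\text{ even}}a_i^2+\frac h2\sum_{i\text{ odd}}a_i^2,$$

and $\operatorname{cond}(\Sigma)\le(2+o(1))\mu_1/h^2$. In each construction, choosing $m$ as large as these bounds permit proves the upper bound.

*Lower bounds.* Consider experiments with $\epsilon=\|\sigma^2\|_\infty\to0$, and write $\lambda=\lambda_{\min}(\Sigma)$. By continuity, we may assume that all $v_i>0$. Divide $[0,L]$ into intervals of a fixed length $\eta$, and consider the $n$ design points inside one of them.

For $g$ supported in this interval, $\|g\|_{\mathcal H}^2\le(1+\eta^2)\int(g')^2$. Next, let $a$ be a vector supported on these $n$ points, with sum zero and partial sums $A_j$. Summation by parts and the Cauchy–Schwarz inequality give

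$$a^\top K(\mathbf X,\mathbf X)a=\sup_{\|g\|_{\mathcal H}\le1}\Big(\sum_ia_ig(x_i)\Big)^2\le\sum_j(x_{j+1}-x_j)A_j^2.$$

Divide all lengths and noise variances by $\epsilon'=(1+\eta^2)\epsilon$. Then (8) and (9) hold with $H=\eta/\epsilon'$ and $\Lambda=\lambda/\epsilon'$. By Proposition 4, the smallest count $n_0$ among the intervals satisfies

$$n_0\ge\frac{2\lambda(\eta-44\epsilon')}{9(\epsilon')^2}.$$

Select $n_0$ points from each interval. Moving them to the midpoints changes each kernel entry by at most $\eta/2$. Hence $\lambda_{\max}(\Sigma)\ge n_0(\lambda_{\max}(K_\eta)-L/2)$, where $K_\eta$ is the kernel matrix of the midpoints.

Since $\eta\lambda_{\max}(K_\eta)\to\mu_1$, letting $\epsilon\to0$ and then $\eta\to0$ gives $\liminf\epsilon^2\operatorname{cond}(\Sigma)\ge2\mu_1/9$. For equal $v_i$, the same argument gives $\mu_1/4$. □

## 6 Conclusion

For the finitely smooth kernels considered here, the best accuracy at condition number $\kappa$ has the same order as the best accuracy at budget $\kappa$, and simulation noise affects only the constant. For the exponential kernel, its exact value is a factor $8/9$ in the condition number, which requires unequal noise variances.

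Three questions remain open. Theorem 1 is an existence result with large constants, and its proof does not give a practical algorithm. For the Gaussian kernel, we have determined the exponent of the frontier but not its lower-order factors. Finally, the exact constant is known only for the exponential kernel in one dimension.

## A Proofs in Section 3

### A.1 An Unbalanced Selection Lemma

A real polynomial is *real stable* if it does not vanish when all its arguments have positive imaginary parts. For $t>0$ and $M_i\succeq0$, the polynomial $\det(tI+\sum_iz_iM_i)$ is real stable, and the operators $1-\frac12\partial_j^2$ preserve real stability [10, 11]. A point $z$ is *above the roots* of $q$ if $q(z+y)>0$ for all $y\ge0$. Write $\Phi_q^i=\partial_iq/q$. We use three known results.

**(F1)** [12, Section 4]. Let $w_i$ be finitely many independent, finitely supported random vectors. For some outcome, $\lambda_{\max}(\sum_iw_iw_i^*)$ is at most the largest root of the real-rooted polynomial $\mathrm E\det(tI-\sum_iw_iw_i^*)$.

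**(F2)** [1, 10]. Let $z$ be above the roots of a real stable $q$. Suppose that $\delta>0$ and $\Phi_q^j(z)/\delta+\Phi_q^j(z)^2/2<1$. Then $z+\delta e_j$ is above the roots of $\tilde q=(1-\frac12\partial_j^2)q$, and $\Phi^i_{\tilde q}(z+\delta e_j)\le\Phi_q^i(z)$ for all $i$.

**(F3)** [10]. For finitely many vectors $w_i$, there are signs with $\|\sum_i\pm w_iw_i^*\|\le4\|\sum_i(w_iw_i^*)^2\|^{1/2}$.

The two-part forms of the Kadison–Singer theorem in [5, 12] require all vectors to be short. In the next lemma, one of the two families may have norms close to one. The proof follows the barrier method of [1, 10], with the two families scaled by reciprocal factors.

**Lemma 1.** *Let $0<\eta\le1$. Let $a_1,\dots,a_m$ and $b_1,\dots,b_m$ be vectors in two Hilbert spaces with*

$$\sum_ia_ia_i^*\preceq I,\qquad\sum_ib_ib_i^*\preceq I,\qquad\|a_i\|^2\le\eta^3/400,\qquad\|b_i\|^2\le1-\eta.$$

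*Then, for some $J\subset\{1,\dots,m\}$, both $\|\sum_{i\notin J}a_ia_i^*\|$ and $\|\sum_{i\in J}b_ib_i^*\|$ are at most $1-\eta/16$.*

*Proof.* We may assume that both spaces have finite dimension. For independent uniform signs $\xi_i$, let

$$Y=\sum_i\xi_i\big(a_ia_i^*\oplus(-b_ib_i^*)\big).$$

Put $w_i=\sqrt2\,(a_i\oplus0)$ if $\xi_i=1$, and $w_i=\sqrt2\,(0\oplus b_i)$ otherwise. Then

$$I+Y=\sum_iw_iw_i^*+\Big(I-\sum_ia_ia_i^*\oplus b_ib_i^*\Big).$$

The last term is a deterministic sum of positive semidefinite rank-one matrices. By (F1), for some signs, $\lambda_{\max}(Y)$ is at most the largest root of $\mathrm E\det(tI-Y)$.

Fix $t\ge1-\eta/8$. Set $\rho=\sqrt{8/\eta}$, $r=1-\eta/4$, $\delta=r/\rho$, and

$$M_i=\rho\,a_ia_i^*\oplus\rho^{-1}b_ib_i^*,\qquad q(z)=\det\Big(tI+\sum_iz_iM_i\Big).$$

The polynomial $\det(tI+\sum_ix_ia_ia_i^*)\det(tI+\sum_iy_ib_ib_i^*)$ is affine in each variable. Averaging it over the shift $(x_i,y_i)\mapsto(x_i-\xi_i,y_i+\xi_i)$ applies the operator $1-\partial_{x_i}\partial_{y_i}$. Under the substitution $x=\rho z$, $y=z/\rho$, this operator becomes $1-\frac12\partial_{z_i}^2$. Hence

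$$\mathrm E\det(tI-Y)=\prod_i\big(1-\tfrac12\partial_i^2\big)q\,\Big|_{z=0}.\tag{10}$$

We have $tI-\delta\sum_iM_i\succeq(\eta/8)I\oplus rI$. Thus $-\delta\mathbf 1$ is above the roots of $q$, and at that point

$$\frac{\Phi_q^i}{\delta}\le\frac{64\|a_i\|^2}{\eta^2r}+\frac{1-\eta}{r^2}\le\frac\eta4+1-\frac\eta2,\qquad\frac{(\Phi_q^i)^2}{2}\le\frac{\delta^2}2\le\frac\eta{16}.$$

Applying (F2) to each coordinate in turn shows that (10) is positive. This holds for every $t\ge1-\eta/8$, so some signs give $\lambda_{\max}(Y)\le1-\eta/8$. For these signs, $\sum_iw_iw_i^*\preceq I+Y\preceq(2-\eta/8)I$. Take $J=\{i:\xi_i=-1\}$. □

### A.2 Proof of Theorem 1

Let $C_1=10^4$, $\eta=1/(4C_1)$ and $c_0=\eta^3$. Since $B\Psi(B)\ge1/2$, we have $D\ge1$. Define

$$\phi_x=\sqrt B\,(I+BT)^{-1/2}K_x,\qquad\psi_x=\vartheta_x\sqrt{B'}\,(I+B'T)^{-1/2}K_x,$$

where $\vartheta_x\in(0,1]$ is chosen so that $\|\psi_x\|^2=D$. Then $\|\phi_x\|^2\le c_0D$, $\int\phi_x\phi_x^*\,d\mathbb P=F_B\preceq I$ and $\int\psi_x\psi_x^*\,d\mathbb P\preceq I$.

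*Step 1: a candidate set.* We use repeated halving, as in [13]. Let $w_x=\phi_x\oplus\psi_x$ and $Z=\int w_xw_x^*\,d\mathbb P$, so that $\|w_x\|^2\le2D$ and $\|Z\|\le2$. By the law of large numbers in Hilbert–Schmidt norm, for large $j$ there is a list of $2^j$ points for which $Z_j=2^{-j}\sum w_xw_x^*$ satisfies $\|Z_j-Z\|\le1/4$.

Apply (F3) and keep the smaller sign class. The new list has at most $2^{j-1}$ points and defines $Z_{j-1}$ with weight $2^{1-j}$. As long as $\|Z_j\|\le3$,

$$\|Z_{j-1}-Z_j\|\le4\sqrt{6D\,2^{-j}}.$$

Stop at the power of two $n\in[C_1D,2C_1D)$. The increments sum to at most $25\sqrt{D/n}\le1/4$, so the condition $\|Z_j\|\le3$ persists. We obtain points $y_1,\dots,y_m$ with $m\le n$. Writing $\phi_i,\psi_i,\vartheta_i$ for the values at $y_i$, we have

$$Q:=I-F_B+\frac1n\sum_i\phi_i\phi_i^*\succeq\frac12I,\qquad\frac1n\sum_i\psi_i\psi_i^*\preceq\frac32I.$$

*Step 2: selection.* Let $\Gamma=(\langle\psi_i,\psi_j\rangle/(2n))_{i,j}$. Then $0\preceq\Gamma\preceq I$ and $\Gamma_{ii}\ge\eta$. Put

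$$a_i=n^{-1/2}Q^{-1/2}\phi_i,\qquad b_i=(I-\Gamma)^{1/2}e_i.$$

Since $\|a_i\|^2\le2c_0/C_1$, Lemma 1 applies. It gives a set $J$ with

$$I-F_B+\frac1n\sum_{i\in J}\phi_i\phi_i^*\succeq\frac\eta{16}Q\succeq\frac\eta{32}I,\qquad\Gamma_{J\times J}\succeq\frac\eta{16}I.\tag{11}$$

Take $\{y_i:i\in J\}$ as the design. It has fewer than $2C_1D$ points.

*Step 3: accuracy and stability.* Conjugating the first inequality of (11) by $(I+BT)^{1/2}$ gives

$$I+\frac Bn\sum_{i\in J}K_{y_i}K_{y_i}^*\succeq\frac\eta{32}(I+BT).$$

By (1), $\sigma^2\le(32/\eta)u_B$ whenever all $v_i\le n/B$. This covers the required range because $n/B\ge\Psi(B)$.

For any coefficients $t_i$, the second inequality of (11) gives

$$B'\Big\|\sum_{i\in J}t_iK_{y_i}\Big\|^2\ge\Big\|\sum_{i\in J}\frac{t_i}{\vartheta_i}\psi_i\Big\|^2\ge\frac{n\eta}8\sum_{i\in J}t_i^2\ge\frac D{32}\sum_{i\in J}t_i^2.$$

This is the eigenvalue bound, and it shows that the selected points are distinct. If $J$ is empty, then $1\le(32/\eta)u_B$, and any single point serves as the design. □

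## B Proofs in Section 5

### B.1 A Scalar Inequality

**Lemma 2.** *Let $\Lambda>9/8$ and $c=9/(8\Lambda)$. There is an odd function $\bar\varphi:\mathbb R\to[-2,2]$ such that $p-c\le\bar\varphi(\alpha)+\bar\varphi(\beta)$ whenever $0<p\le1$ and*

$$\min\{\alpha,\beta\}\ge-\tfrac12(p+1/p-\Lambda),\qquad\alpha+\beta\ge2\max\{-p,\ \Lambda-1/p\}.\tag{12}$$

*Proof.* Define $P\in(0,1)$ by $1/P-P=\Lambda$. Then $c=9P/(8(1-P^2))$ lies in $(P,1)$, and

$$\tfrac12(p+1/p-\Lambda)=P+\tfrac12(P-p)\Big(\frac1{pP}-1\Big).\tag{13}$$

Let $\Delta=P^2$ if $P<1/2$, and $\Delta=0$ otherwise. Set

$$s(\zeta)=\operatorname{sign}(\zeta)(|\zeta|-P)_+,\qquad\varphi(\zeta)=\frac{c-P}{2P}\zeta+\Delta s(\zeta),$$

and let $\bar\varphi$ be $\varphi$ clipped to $[-2,2]$. Both $s$ and the clipping map are odd, nondecreasing and 1-Lipschitz. Any such map $g$ satisfies $g(x)+g(y)\ge\min\{0,x+y\}$.

*Case $p<P$.* Since $\alpha+\beta\ge-2p$, the linear part of $\varphi$ contributes at least $P-c$, and $s(\alpha)+s(\beta)\ge-2p$. At most one of $\alpha,\beta$ is below $-P$, so (12) and (13) also give

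$$s(\alpha)+s(\beta)\ge-\frac{P-p}{2pP}.$$

Use the first bound when $p\le P/2$ and the second when $p>P/2$. In both cases, $\Delta(s(\alpha)+s(\beta))\ge p-P$. Hence $\varphi(\alpha)+\varphi(\beta)\ge p-c$. Because $p-c<0$, clipping preserves this inequality.

*Case $p\ge P$.* Now $\alpha,\beta\ge-P$ by (12) and (13), so $\varphi(\alpha),\varphi(\beta)\ge-1/2$. If either value is clipped, the clipped sum is at least $3/2$, and we are done.

Otherwise, we use the fact that $\varphi$ is convex and increasing on $[-P,\infty)$. This gives $\varphi(\alpha)+\varphi(\beta)\ge2\varphi(\zeta)$ with $\zeta=\Lambda-1/p\in[-P,\Lambda-1]$. It remains to show that

$$\Theta(\zeta):=2\varphi(\zeta)+c-\frac1{\Lambda-\zeta}\ge0$$

on that interval. The function $\Theta$ is concave on each affine piece of $\varphi$, and the kink $\zeta=P$ is interior exactly when $P<1/2$. So three values suffice:

$$\Theta(-P)=0,\qquad\Theta(P)=\frac{P(1-4P^2)(1+2P^2)}{4(1-P^2)(1-2P^2)}>0\quad(P<1/2),$$

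$$\Theta(\Lambda-1)=\frac{1-2P}{8P(1+P)}\big[1-6P-4P^2+16\Delta(1+P)^2\big].$$

If $P\ge1/2$, both factors in the last expression are nonpositive. If $P<1/2$, the bracket is at least $1-6P+12P^2>0$. □

### B.2 Proof of Proposition 4

*Step 1: the variance curve.* Let $U(x)$ be the supremum of $g(x)^2$ over all $g\in H_0^1(0,H)$ for which the right side of (8) is at most one. Then $U$ is continuous and $U\le1$.

For $x$ that is not a design point, let $1/\ell(x)$ and $1/r(x)$ be the minimal contributions of $[0,x]$ and $[x,H]$ to that right side, subject to $g(x)=1$. Then $1/U=1/\ell+1/r$. Between design points, $\ell'=1$ and $r'=-1$. Across $x_i$, the quantity $1/\ell$ increases by $1/v_i$. These are the series and parallel laws for resistances.

On the $j$th gap, $0\le j\le n$, the sum $\ell+r$ is thus a constant $\tau_j$, and

$$U'=\frac{2U}{\ell}-1,\qquad U''=-\frac2{\tau_j},\qquad1-(U')^2=\frac{4U}{\tau_j}.\tag{14}$$

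Also $U'(0)=1$ and $U'(H)=-1$. Write the one-sided derivatives at $x_i$ as $U'(x_i\pm)=s_i\pm p_i$. By (14), $p_i=U(x_i)/v_i\in(0,1)$.

We claim that every $\tau_j\le4$. Choose a gap with maximal $\tau_j$. If $U'$ were positive at its right end, the upward jump of $U'$ there would give $\tau_{j+1}>\tau_j$ by (14). Likewise, $U'$ cannot be negative at its left end. So $U'$ vanishes somewhere on the closed gap, and at that point $\tau_j=4U\le4$.

Consequently, the length of each gap is at most twice the decrease of $U'$ across it, and $U(x_i)\le1-(p_i+|s_i|)^2$. These facts give

$$x_{j+1}-x_j\le2(p_j+s_j)+2(p_{j+1}-s_{j+1}),\qquad v_i\le\frac1{p_i}-p_i-2|s_i|,\tag{15}$$

$$H\le4+4\sum_ip_i.\tag{16}$$

By (16), both assertions hold when $n\le2$. Assume from now on that $n\ge3$.

*Step 2: arbitrary noise variances.* If $\Lambda\le9/8$, then (16) suffices. Otherwise, define

$$Q_i(a,b)=2(p_i-s_i)a^2+2(p_i+s_i)b^2+\Big(\frac1{p_i}-p_i-2|s_i|-\Lambda\Big)(a-b)^2.$$

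By (9) and (15), the tridiagonal form $\sum_{i=1}^nQ_i(A_{i-1},A_i)$ in $A_1,\dots,A_{n-1}$ is positive semidefinite. Cholesky factorization writes it as a sum of positive semidefinite forms in consecutive pairs of variables. Comparing coefficients, we find $\zeta_1,\dots,\zeta_{n-1}$ such that

$$Q_i(a,b)+2\zeta_{i-1}a^2-2\zeta_ib^2\ge0\qquad\text{for all }a,b\text{ and }2\le i\le n-1.$$

Evaluate this at $(a,b)=(1,0),(0,1),(1,1),(1,-1)$. The four inequalities imply (12) with $p=p_i$, $\alpha=\zeta_{i-1}$ and $\beta=-\zeta_i$. Lemma 2 then gives

$$p_i-\frac9{8\Lambda}\le\bar\varphi(\zeta_{i-1})-\bar\varphi(\zeta_i).$$

The right side telescopes. Since $p_1,p_n<1$, we get $\sum_ip_i\le6+9n/(8\Lambda)$, and (16) yields $H\le28+9n/(2\Lambda)$.

*Step 3: equal noise variances.* Let all $v_i=v$. If $\Lambda\le1$, then (16) suffices. Otherwise, put $p=\max_ip_i$, so that $v\le1/p-p$ and $H\le4+4np$. Taking $A_j=(-1)^j$ for $1\le j\le n-1$ in (9) gives

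$$\Lambda\le v+\frac H{4n-6}\le\frac1p+\frac{4+6p}{4n-6}\le\frac1p+\frac{10}n.$$

Therefore $np\le(n+10)/\Lambda$, and $H\le44+4n/\Lambda$. □
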